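\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\bf A Dimension Threshold for Learning with\\ Geodesic Kernels in Kre\u{\i}n Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernels built from the geodesic distance are rarely positive definite, and reproducing kernel Kre\u{\i}n spaces have been proposed as the framework for learning with them. That framework requires the kernel to be a difference of two positive definite kernels. It is shown that on closed Riemannian manifolds this requirement has a sharp threshold in the dimension $m$. For $m\le2$, the geodesic Gaussian kernel always has such a decomposition. For $m\ge3$ and an open and dense set of metrics, it has none, whatever the bandwidth. Among compact irreducible symmetric spaces, it has one exactly on the spheres and the real projective plane. The same holds for Laplace, Mat\'ern, and rational quadratic kernels. The failure is quantified with matching bounds. For generic metrics, the normalized negative spectral mass of the Gram matrix of $N$ random points has order $\log N$ when $m=3$ and $N^{(m-3)/(2m)}$ when $m\ge4$. The exact order of the Rademacher complexity of the corresponding hypothesis class follows.
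\end{abstract}

\tableofcontents

\section{Introduction}

Directions, rotations, subspaces, and planar shapes are data that live on closed Riemannian manifolds. The most direct way to bring kernel methods to such a manifold $M$ is to evaluate a radial profile $\varphi$ at the geodesic distance $d$. This produces the {\bf geodesic kernel}
\begin{equation}\label{kernel}
k(x,y)=\varphi(d(x,y)),\qquad x,y\in M,
\end{equation}
whose main instance is the Gaussian kernel, with $\varphi(t)=e^{-\lambda t^2}$ and $\lambda>0$.

This construction usually destroys positive definiteness. On a complete manifold, the Gaussian kernel is positive definite for all $\lambda$ only in the Euclidean case \cite{FLH,Jay}. It is positive definite for no $\lambda$ on the circle \cite{DMO}, on closed manifolds that are not simply connected \cite{Li}, and on compact symmetric spaces \cite{DMOS1}. Feragen and Hauberg \cite{FH} and Li \cite{Li} have asked how this failure shows up in finite samples.

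A well-established response is to replace Hilbert spaces by {\bf reproducing kernel Kre\u{\i}n spaces (RKKS)}, where representer theorems, algorithms, and generalization bounds remain available \cite{Ong,Loosli,Oglic}. A kernel has an RKKS exactly when it is {\bf positively decomposable}, that is, a difference of two positive definite kernels \cite{Schwartz,Ong}. Da Costa, Mostajeran, Ortega, and Said \cite{DMOS2} proposed this weaker property as a basis for kernel learning on non-Euclidean spaces. They verified it for sufficiently regular invariant kernels on homogeneous spaces, including the Gaussian kernel on tori and on symmetric spaces of non-compact type. On a closed manifold, however, the kernel \eqref{kernel} is not differentiable at the cut locus, so general smoothness criteria do not apply. This leaves the following question open: {\it are geodesic kernels on curved closed manifolds positively decomposable?}

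{\it This paper shows that the answer is always yes in dimensions one and two and is generically no in every higher dimension.} The negative answer includes all rotation groups and Grassmannians of dimension at least three. It holds without any continuity, measurability, boundedness, or invariance assumption on the decomposition.

\paragraph{Conventions and overview of the results.}
Throughout, $M$ is a closed, connected, smooth Riemannian manifold of dimension $m\ge1$. The profile $\varphi:[0,\infty)\to\R$ is continuous, it is smooth with $\varphi'\ne0$ on $(0,\infty)$, and for some $\eta>0$ it satisfies
\begin{equation}\label{profile}
|\varphi^{(j)}(t)|\le C_j\,t^{\eta-j},\qquad 0<t\le1,\quad j\ge1.
\end{equation}
These conditions hold for $e^{-\lambda t^\eta}$, for the Mat\'ern and rational quadratic profiles, and for $t^2$. The letter $k$ always denotes the kernel \eqref{kernel}. Positive constants $c,C$ may change from line to line and may depend on $M$, $\varphi$, and the sampling distribution. We write $a\asymp b$ if $cb\le a\le Cb$. The symbol $\|\cdot\|_*$ denotes the nuclear norm of a matrix or of an integral operator. All rates are expressed through
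\[
\omega_r(R)=\begin{cases}1,& r\le1,\\ \log R,& r=2,\\ R^{r/2-1},& r\ge3,\end{cases}\qquad R\ge2.
\]
We study two quantities. The first is the cost of an approximate decomposition,
\[
\Gamma(\varepsilon)=\inf\Big\{\sup_x\big(k_+(x,x)+k_-(x,x)\big)\ \Big|\ k_\pm\text{ positive definite},\ \sup|k-k_++k_-|\le\varepsilon\Big\}.
\]
The second is $T_N=\|\K_N\|_*/N$, where $\K_N=(k(X_i,X_j))_{i,j\le N}$ is the Gram matrix of an IID sample. The absolute values of the negative eigenvalues of $\K_N/N$ add up to $(T_N-\varphi(0))/2$. The main results are as follows.

\begin{enumerate}[leftmargin=*]
\item In Section \ref{sec:upper}, we prove that $\Gamma(\varepsilon)\le C\omega_{m-1}(1/\varepsilon)$ on every closed manifold. We also prove that $k$ is positively decomposable if $m\le2$ or if $M$ is a round sphere.

\item In Section \ref{sec:lower}, we give an obstruction in terms of an integer $r$ that we call the {\bf twist} of the cut locus. In the simplest case, it is the rank of the jump of the mixed derivative $\partial_x\partial_yd$ across the cut locus, restricted to tangential directions. If $r\ge2$, then $k$ is not positively decomposable and $\Gamma(\varepsilon)\ge c\,\omega_r(1/\varepsilon)$.

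\item In Section \ref{sec:generic}, we show that the twist $m-1$ is attained for an open and dense set of metrics on any closed manifold with $m\ge3$. The upper and lower bounds then match.

\item In Section \ref{sec:symmetric}, we bound the twist of compact symmetric spaces using their root data. On an irreducible one, $k$ is positively decomposable if and only if $M$ is a sphere or $\R P^2$.

\item In Section \ref{sec:gram}, we transfer both bounds to random Gram matrices, with no logarithmic loss. For densities bounded above and below, the results can be summarized as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
 & decomposable & $\Gamma(\varepsilon)$ & $T_N$\\ \hline
$m\le2$, every metric & yes & $O(1)$ & $O(1)$\\
$m=3$, generic metric & no & $\asymp\log(1/\varepsilon)$ & $\asymp\log N$\\
$m\ge4$, generic metric & no & $\asymp\varepsilon^{-(m-3)/2}$ & $\asymp N^{(m-3)/(2m)}$
\end{tabular}
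\end{center}
\end{enumerate}

\paragraph{Comparison with related work.}
The results in \cite{FLH,DMO,Li,DMOS1} exhibit a negative eigenvalue of some Gram matrix. This does not decide decomposability, since every symmetric matrix is a difference of positive semidefinite ones. Spheres and surfaces show that the two questions have different answers.

The closest earlier negative results that we know of concern real projective spaces. Ziegel \cite{Ziegel} proved that continuous isotropic positive definite functions on $S^m$ have $\lfloor(m-1)/2\rfloor$ continuous derivatives on $(0,\pi)$. After lifting to the sphere, this excludes continuous invariant decompositions of $k$ on $\R P^m$ for $m\ge3$. In work on multidimensional scaling, Ma and Stepanov \cite{MaS} showed that the operator defined by $d^2$ is not trace class on $\R P^m$ for odd $m\ge3$. Related regularity theorems for matrix coefficients of compact symmetric pairs appear in \cite{LdS,Dumas}. All these arguments use symmetry. Our obstruction is local and needs none, which is what gives access to generic metrics.

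Several of our tools are borrowed. The matrix that defines the twist is the rotational curvature matrix of Phong and Stein \cite{PS}. We estimate the associated operators with H\"ormander's theorem \cite{Hor} after adding auxiliary variables, a standard device for Radon transforms \cite[Chapter XI]{Stein}. Parcet, de la Salle, and Tablate \cite{PST} showed that a curvature of this type obstructs the boundedness of idempotent Schur multipliers, whose symbols have a jump. Geodesic kernels are continuous, and for them the rank of the curvature matters. The upper bound follows Bernstein's classical argument for the absolute convergence of Fourier series.

\section{Kre\u{\i}n kernels and the cut locus}

This section introduces the two objects that the paper relates. Section \ref{sec:prelim} expresses decomposability in terms of feature maps, and Section \ref{sec:twist} defines the twist.

\subsection{Positive decompositions: preliminaries}\label{sec:prelim}

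A symmetric kernel is {\bf positive definite} if all its Gram matrices are positive semidefinite. A {\bf factorization} of a function $f:X\times Y\to\R$ is a pair of maps $\Phi,\Psi$ into a real Hilbert space such that $f(x,y)=\langle\Phi(x),\Psi(y)\rangle$. The classical {\bf factorization norm} is
\[
\gamma(f)=\inf\ \sup_x\|\Phi(x)\|\,\sup_y\|\Psi(y)\|\in[0,\infty],
\]
where the infimum runs over all factorizations.

\begin{lemma}\label{lem:gamma}
The following statements hold.
\begin{description}
\item[(i)] A symmetric $f$ is positively decomposable if and only if it has a factorization. Moreover, $\gamma(f)$ is the infimum of $\sup_x(f_+(x,x)+f_-(x,x))$ over all decompositions $f=f_+-f_-$.
\item[(ii)] $\gamma(f_1f_2)\le\gamma(f_1)\gamma(f_2)$ and $\gamma(\sum_jf_j)\le\sum_j\gamma(f_j)$. If each $f_j$ is supported in $X_j\times Y_j$, with the $X_j$ pairwise disjoint and the $Y_j$ pairwise disjoint, then $\gamma(\sum_jf_j)\le\sup_j\gamma(f_j)$.
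\item[(iii)] If $X,Y\subset\R^m$ are bounded and $f$ is smooth on a fixed neighborhood of $\overline X\times\overline Y$, then $\gamma(f|_{X\times Y})\le C\|f\|_{C^{2m+1}}$.
\item[(iv)] Every $n\times n$ matrix $(f(x_i,y_j))$ has nuclear norm at most $n\gamma(f)$.
\end{description}
\end{lemma}

\begin{proof}
(i) If $f_\pm$ have feature maps $\Phi_\pm$, take $\Phi=(\Phi_+,\Phi_-)$ and $\Psi=(\Phi_+,-\Phi_-)$. Conversely, given a factorization, take $\Phi_\pm=(\Phi\pm\Psi)/2$ and use the symmetry of $f$. The formula for $\gamma$ follows by first rescaling so that $\sup\|\Phi\|=\sup\|\Psi\|$.

(ii) Rescale in the same way and take tensor products or direct sums. In the last case, choose the $j$th feature maps to vanish outside $X_j$ and $Y_j$.

(iii) After multiplication by a cutoff, $f$ has an absolutely convergent Fourier series, and $\gamma(\cos(\xi\cdot x+\xi'\cdot y+a))\le1$.

(iv) The nuclear norm of a product is at most the product of the Hilbert--Schmidt norms.
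\end{proof}

Symmetrizing a function increases neither its norm $\gamma$ nor its uniform distance to $k$. Part (i) therefore gives
\begin{equation}\label{Gamma}
\Gamma(\varepsilon)=\inf\{\gamma(f)\mid \sup|k-f|\le\varepsilon\}.
\end{equation}

We also need step kernels. Let $U,V\subset\R^m$ be cubes with the same side, each divided into $n^m$ cells of side $h$. An $n^m\times n^m$ matrix $A$ defines a function $f_A$ that is constant on products of cells. As an integral operator from $L^2(V)$ to $L^2(U)$, it satisfies
\begin{equation}\label{step}
\|f_A\|_*=h^m\|A\|_*.
\end{equation}
In particular, if $A$ is obtained by evaluating a function $f$ at one point of each cell of $U$ and of $V$, then $\|f_A\|_*\le|U|\gamma(f)$.

\subsection{Cut strata and their twist}\label{sec:twist}

\begin{definition}[{\bf Cut stratum and twist}]\label{def:twist}
A {\bf cut stratum} is a smooth submanifold $\Sigma\subset M\times M$ of codimension $\kappa\ge1$ such that both projections $\Sigma\to M$ are submersions and every pair in $\Sigma$ is joined by at least two minimizing geodesics.

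Near $(p,q)\in\Sigma$, write $\Sigma=\{\ell(x,y)=0\}$, where $\ell$ is a submersion into $\R^\kappa$. The partial differentials $\ell_x$ and $\ell_y$ are then surjective. For $\theta\in\R^\kappa$, let $B_\theta$ be the restriction of the bilinear form $\theta\cdot\ell_{xy}(p,q)$ to $\ker\ell_x\times\ker\ell_y$. The {\bf twist} of $\Sigma$ at $(p,q)$ is $\min_{\theta\ne0}\rank B_\theta$.
\end{definition}

Two choices of $\ell$ differ by an invertible matrix factor, so the twist does not depend on the choice. Row and column elimination gives
\begin{equation}\label{border}
\rank\begin{pmatrix}\theta\cdot\ell_{xy}&\ell_x^\top\\ \ell_y&0\end{pmatrix}=2\kappa+\rank B_\theta.
\end{equation}
Since it suffices to consider unit vectors $\theta$, the points of twist at least $r$ form an open subset of $\Sigma$.

\begin{example}[{\bf Regular cut pairs}]\label{ex:regular}
We call $(p,q)$ a {\bf regular cut pair} if $p$ and $q$ are joined by exactly two minimizing unit-speed geodesics $\tau_1,\tau_2:[0,L]\to M$ and are conjugate along neither. By the inverse function theorem, each $\tau_i$ continues to nearby endpoints, with a smooth length $d_i(x,y)$. By compactness, $d=\min(d_1,d_2)$ near $(p,q)$. The partial gradients of $\ell=d_1-d_2$ at $(p,q)$ are
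\[
\tau_2'(0)-\tau_1'(0)\ne0\qquad\text{and}\qquad\tau_1'(L)-\tau_2'(L)\ne0.
\]
Hence $\{\ell=0\}$ is locally a cut stratum with $\kappa=1$. Differentiating the identity $\nabla_xd_i=-\tau_i'(0)$ with respect to $y$ gives
\begin{equation}\label{mixed}
(d_i)_{xy}(a,b)=-\langle a,J'(0)\rangle.
\end{equation}
Here $J$ is the Jacobi field along $\tau_i$ such that $J(0)=0$ and $J(L)$ is the component of $b$ normal to $\tau_i$.
\end{example}

\section{Existence and non-existence of positive decompositions}

We first construct decomposable approximations of $k$ on any closed manifold, and then show that twist limits how good they can be. The last two subsections identify manifolds on which twist is present.

\subsection{Decomposable approximations on closed manifolds}\label{sec:upper}

The kernel $k$ may be singular on the diagonal and at the cut locus. The first of these singularities is harmless. Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Fix also $t_0=\min(1,\operatorname{inj}M)/100$. The next two results are proved in Appendix \ref{app:upper}.

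\begin{lemma}\label{lem:diag}
Let $f$ be continuous on $[0,1]$, smooth on $(0,1]$, and subject to the bounds \eqref{profile}. Then the kernel $(f(d)-f(0))\,\zeta(d/t_0)$, extended by zero, has finite factorization norm.
\end{lemma}

\begin{proposition}\label{prop:upper}
For every $R\ge2$, there is a measurable function $k_R$ on $M\times M$ such that
\[
\gamma(k_R)\le C\omega_{m-1}(R),\qquad \sup|k-k_R|\le CR^{-1},\qquad \sup_x\|(k-k_R)(x,\cdot)\|_{L^2(M)}\le CR^{-3/2}.
\]
If $m\le2$, then $\gamma(k)<\infty$.
\end{proposition}

\begin{theorem}[{\bf Existence of decompositions}]\label{thm:exist}
On every closed manifold, $\Gamma(\varepsilon)\le C\omega_{m-1}(1/\varepsilon)$ for $0<\varepsilon\le1/2$. If $m\le2$ or $M$ is a round sphere, then $k$ is a difference of two bounded positive definite kernels. For the Gaussian profile, the same is true on any Riemannian product of such manifolds.
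\end{theorem}

\begin{proof}
The bound on $\Gamma$ and the case $m\le2$ follow from Proposition \ref{prop:upper}, \eqref{Gamma}, and Lemma \ref{lem:gamma}(i).

For a sphere, we may rescale the radius to one, so that $d(x,y)=\pi-d(x,-y)$. Apply Lemma \ref{lem:diag} to $\varphi$ at the pair $(x,y)$ and to $\varphi(\pi-\cdot)$ at the pair $(x,-y)$. Subtracting these two kernels from $k$ leaves a smooth function of $d$ that is constant near $0$ and near $\pi$. This is a smooth kernel, and it has finite factorization norm by Lemma \ref{lem:gamma}(ii) and (iii).

Finally, the Gaussian kernel of a product is the product of the Gaussian kernels of the factors, so Lemma \ref{lem:gamma}(ii) applies.
\end{proof}

\subsection{The twist obstruction}\label{sec:lower}

All our lower bounds come from the following estimate, which is proved in Appendix \ref{app:lower}. The proof tests $k$ against kernels that oscillate across $\Sigma$ at frequency $R$. The crease of $k$ contributes a factor $R^{-1}$ to the pairing, while the twist reduces the operator norm of the test kernel by a factor $R^{-r/2}$.

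\begin{proposition}[{\bf Nuclear norm near a twisted stratum}]\label{prop:lower}
Suppose that a cut stratum has twist at least $r\ge2$ at $(p,q)$. Let $U,V$ be disjoint closed coordinate cubes with the same side, centered at $p$ and $q$. Then there are $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every measurable $f$ on $U\times V$ with $\sup_{U\times V}|k-f|\le\varepsilon$ satisfies
\[
\|f\|_*\ge c\,\omega_r(1/\varepsilon).
\]
\end{proposition}

\begin{theorem}[{\bf Twist obstruction}]\label{thm:obstruction}
Suppose that $M$ has a cut stratum with twist at least $r\ge2$ at some point. Then $k$ is not positively decomposable, and $\Gamma(\varepsilon)\ge c\,\omega_r(1/\varepsilon)$ for all small $\varepsilon>0$.
\end{theorem}

\begin{proof}
Let $f$ be any function with $\sup|k-f|\le\varepsilon$. Divide $U$ and $V$ into cells so small that $k$ oscillates by at most $\varepsilon$ on each product of cells. Evaluating $f$ at one point per cell gives a step kernel within $2\varepsilon$ of $k$, whose nuclear norm is at most $|U|\gamma(f)$. Proposition \ref{prop:lower} and \eqref{Gamma} yield the bound on $\Gamma$.

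Suppose now that $k$ has a factorization $\Phi,\Psi$, which may be unbounded and non-measurable. The increasing sets
\[
E_n=\{x\in M\mid \|\Phi(x)\|\le n,\ \|\Psi(x)\|\le n\}
\]
cover $M$. By Baire's theorem, the open set $O=\bigcup_n\operatorname{int}\overline{E_n}$ is dense. Shrink the stratum $\Sigma$ so that its twist is at least $r$ everywhere. Its projections are open maps, so the preimage of $O$ under each of them is open and dense in $\Sigma$. Hence some $(p,q)\in\Sigma$ has both components in $O$.

Choose the cubes $U,V$ around these points inside a single set $\overline{E_n}$. Every cell of every subdivision then contains a point of $E_n$. Evaluating $k$ at such points gives step kernels that converge uniformly to $k$ and have nuclear norm at most $|U|n^2$. This contradicts Proposition \ref{prop:lower}, because $\omega_r$ is unbounded. By Lemma \ref{lem:gamma}(i), $k$ is not positively decomposable.
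\end{proof}

\subsection{Generic metrics}\label{sec:generic}

The following proposition is proved in Appendix \ref{app:generic} by means of two conformal perturbations.

\begin{proposition}\label{prop:generic}
Let $m\ge3$. The set $\mathcal G$ of metrics on $M$ that have a regular cut pair of twist $m-1$ is open and dense in the $C^\infty$ topology.
\end{proposition}

\begin{theorem}[{\bf Dimension threshold}]\label{thm:threshold}
If $m\le2$, then $k$ is positively decomposable for every metric and every profile. If $m\ge3$ and the metric belongs to the open and dense set $\mathcal G$, then $k$ is positively decomposable for no profile, and
\[
\Gamma(\varepsilon)\asymp\begin{cases}\log(1/\varepsilon),&m=3,\\ \varepsilon^{-(m-3)/2},&m\ge4,\end{cases}\qquad\text{as }\varepsilon\to0.
\]
\end{theorem}

\begin{proof}
Combine Theorem \ref{thm:exist}, Proposition \ref{prop:generic}, and Theorem \ref{thm:obstruction} with $r=m-1$.
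\end{proof}

\subsection{Compact symmetric spaces}\label{sec:symmetric}

The manifolds used in applications are far from generic. On a simply connected symmetric space, for instance, every cut point is a conjugate point. This is why Definition \ref{def:twist} allows higher codimension. We now show that symmetry itself produces twist. Let $G$ be the identity component of the isometry group of $M$, and let $G_q$ be the stabilizer of a point $q$.

\begin{lemma}[{\bf Twist from isotropy}]\label{lem:isotropy}
Let $\Sigma$ be a cut stratum of codimension $\kappa$. Suppose that, for every Killing field $Z$, the field $(Z(x),Z(y))$ is tangent to $\Sigma$. Let $(p,q)\in\Sigma$, let $\theta\ne0$, and let $\nu\in T_qM$ be the gradient of $\theta\cdot\ell(p,\cdot)$. Then
\[
\rank B_\theta\ge\dim(G_q\cdot\nu)-(\kappa-1).
\]
\end{lemma}

\begin{proof}
Tangency means that $\ell_xZ(x)+\ell_yZ(y)=0$ on $\Sigma$. Take $Z$ with $Z(q)=0$, so that $Z(p)\in\ker\ell_x$. Differentiate the identity with $x=p$ fixed, in a direction $b\in\ker\ell_y$. Since $\nabla Z$ is skew-symmetric, we obtain
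\[
B_\theta(Z(p),b)=-\langle\nu,\nabla_bZ\rangle=\langle\nabla_\nu Z,b\rangle.
\]
As $Z$ varies, the vectors $\nabla_\nu Z$ fill the tangent space of the orbit $G_q\cdot\nu$, and they are all orthogonal to $\nu$. Those that annihilate $\ker\ell_y$ lie in $(\ker\ell_y)^\perp\cap\nu^\perp$, which has dimension $\kappa-1$.
\end{proof}

Let now $M=G/G_o$ be a compact symmetric space. We use the decomposition
\[
T_oM=\fa\oplus\bigoplus_{\alpha\in\Delta}\fp_\alpha,\qquad m_\alpha=\dim\fp_\alpha,
\]
which is recalled in Theorem \ref{aux:roots}. Here $\Delta$ is the set of positive roots, and $\Exp\fa=\fa/\Lambda$ is a maximal flat torus. A vector $v\in\Lambda$ is {\bf relevant} if the Voronoi cell of $\Lambda$ at the origin has a facet in the hyperplane $\langle H,v\rangle=|v|^2/2$. For such a vector, define
\[
\Delta_v=\{\alpha\in\Delta\mid \alpha\text{ is parallel to }v,\ \alpha(v/2)\in\pi\Z\},\qquad
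r(v)=\sum_{\alpha\in\Delta\setminus\Delta_v,\ \alpha(v)\ne0}m_\alpha.
\]

\begin{proposition}\label{prop:roots}
For every relevant $v$, the space $M$ has a cut stratum with twist at least $r(v)$ at some point.
\end{proposition}

\begin{proof}
We first recall why $d(o,\Exp H)=\operatorname{dist}(H,\Lambda)$ for $H\in\fa$ (see \cite{Sakai}). By continuity, we may assume that $\alpha(H)\notin\pi\Z$ for all roots. A geodesic from $o$ is orthogonal to every Killing field that vanishes at $o$. If it ends at $\Exp H$, then by Theorem \ref{aux:roots}(ii) it is tangent to the torus there. It therefore lies in the torus, which proves the formula.

Consequently, if $H$ lies in the facet of $v$, then $\Exp(tH)$ and $\Exp(t(H-v))$, for $0\le t\le1$, are distinct minimizing geodesics with the same endpoints. The roots parallel to $v$ are constant on the facet, and the others are not. We can thus choose a relatively open subset $F$ of the facet on which $\alpha(H)\in\pi\Z$ holds exactly for $\alpha\in\Delta_v$.

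By equivariance and Theorem \ref{aux:roots}(ii), the map
\[
G\times F\longrightarrow M\times M,\qquad(g,H)\longmapsto(g\cdot o,\ g\cdot\Exp H),
\]
has constant rank $2m-\kappa$, where $\kappa=1+\sum_{\alpha\in\Delta_v}m_\alpha$. Fix $H\in F$. The image $\Sigma$ of a small neighborhood of $(e,H)$ is a submanifold of codimension $\kappa$. The Killing fields are tangent to it, and its projections are submersions because $G$ is transitive. So $\Sigma$ is a cut stratum to which Lemma \ref{lem:isotropy} applies.

At the point $(o,\Exp H)$, after translation to $o$ by $\exp(-H)\in G$, we have
\[
(\ker\ell_y)^\perp=\R v\oplus\bigoplus_{\alpha\in\Delta_v}\fp_\alpha.
\]
By Theorem \ref{aux:roots}(i) and (iii), every nonzero vector in this space has an isotropy orbit of dimension $\sum_{\alpha(v)\ne0}m_\alpha$. Subtracting $\kappa-1$ leaves $r(v)$.
\end{proof}

We call a symmetric space irreducible if its universal cover is irreducible.

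\begin{theorem}[{\bf Classification on symmetric spaces}]\label{thm:symmetric}
Let $M$ be a compact symmetric space.
\begin{description}
\item[(i)] If the universal cover of $M$ is not a product of round spheres and a Euclidean space, then $M$ has a cut stratum with twist at least two at some point. In particular, $k$ is not positively decomposable.
\item[(ii)] If $M$ is irreducible, then $k$ is positively decomposable if and only if $M$ is a sphere or $\R P^2$.
\item[(iii)] If $M$ is simply connected, then the Gaussian kernel with any given $\lambda>0$ is positively decomposable if and only if $M$ is a product of spheres.
\end{description}
\end{theorem}

\begin{proof}
(i) Choose a non-flat irreducible factor of the universal cover that is not a sphere. Its roots form an irreducible root system that spans a subspace $\fa_1\subset\fa$. The relevant vectors span $\fa$, because the Voronoi cell is bounded. So one of them, say $v$, has a nonzero component $v_1\in\fa_1$. We show that the roots of this factor contribute at least two to $r(v)$.

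Suppose first that $\dim\fa_1\ge2$. Let $E\ne\{0\}$ be the span of the roots of the factor that are not orthogonal to $v_1$. The reflection in a root belonging to $E$ preserves $E$. The reflection in any other root fixes $v_1$ and permutes the generators of $E$. Hence $E$ is invariant under the Weyl group, and $E=\fa_1$ by irreducibility.

If no root is parallel to $v_1$, this gives at least two positive roots that contribute to $r(v)$. If a root $\delta$ is parallel to $v_1$, it gives a root $\alpha$ that is neither parallel nor orthogonal to $\delta$. The reflection of $\alpha$ in $\delta$ is another such root and differs from $\pm\alpha$. In both cases, $r(v)\ge2$.

Suppose now that $\dim\fa_1=1$. The factor is then $\mathbb CP^n$ or $\mathbb HP^n$ with $n\ge2$, or the Cayley plane. Its positive roots are $\alpha$ and $2\alpha$, with $m_\alpha\ge2$ and $\alpha(v)\ne0$. If $\alpha$ belonged to $\Delta_v$, then $|2\alpha(H)|\ge2\pi$ on the facet of $v$. The minimizing geodesic $\Exp(tH)$ would have an interior conjugate point by Theorem \ref{aux:roots}(iv), which is impossible. Thus $r(v)\ge m_\alpha\ge2$. Proposition \ref{prop:roots} and Theorem \ref{thm:obstruction} complete the proof of (i).

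(ii) By (i), only $S^m$ and $\R P^m$ remain. On $\R P^m$ with curvature one and $m\ge2$, we have $\Lambda=\pi\Z$ and a single positive root $\alpha(H)=H$, of multiplicity $m-1$. Hence $r(\pi)=m-1$, which excludes $m\ge3$. Theorem \ref{thm:exist} covers the other cases.

(iii) This follows from (i) and Theorem \ref{thm:exist}.
\end{proof}

\section{Spectral and complexity analysis on random samples}\label{sec:gram}

A learning algorithm sees only the Gram matrix, which can always be split into a positive and a negative part. This section shows that the obstruction appears in the size of those parts. Let $X_1,X_2,\dots$ be IID, with density $\rho$ with respect to the Riemannian volume.

\begin{theorem}[{\bf Growth of the nuclear norm}]\label{thm:gram}
The following statements hold for all sufficiently large $N$.
\begin{description}
\item[(i)] If $\rho$ is bounded above, then $\E T_N\le C\omega_{m-1}(N^{1/m})$.
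\item[(ii)] If $\rho$ is bounded away from zero and $M$ has a cut stratum with twist at least $r\ge2$ at some point, then $\E T_N\ge c\,\omega_r(N^{1/m})$.
\item[(iii)] For every $t>0$, we have $\mathbb P(|T_N-\E T_N|\ge t)\le2\exp\big(-t^2/(8\|k\|_\infty^2)\big)$.
\end{description}
In particular, suppose that $m\ge3$, that the metric belongs to $\mathcal G$, and that $\rho$ is bounded above and away from zero. Then, almost surely for all large $N$,
\begin{equation}\label{rate}
T_N\asymp\begin{cases}\log N,&m=3,\\ N^{(m-3)/(2m)},&m\ge4.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
(i) Apply Proposition \ref{prop:upper} with $R=N^{1/m}$. By Lemma \ref{lem:gamma}(iv), the matrix of $k_R$ on the sample has nuclear norm at most $CN\omega_{m-1}(R)$. Let $D$ be the matrix of $k-k_R$. Treating its diagonal separately, we obtain
\[
\E\|D\|_F^2\le CN^2R^{-3}+CNR^{-2}\le CN^2R^{-3}.
\]
Since $\|D\|_*\le\sqrt N\|D\|_F$, it follows that $\E\|D\|_*/N\le CR^{(m-3)/2}\le C\omega_{m-1}(R)$.

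(ii) Take $U,V$ as in Proposition \ref{prop:lower}. Divide each of them into $\lceil N^{1/m}\rceil^m$ cells of side $h\asymp N^{-1/m}$. On $U\cup V$, the density $\tilde\rho$ of the sample in coordinates is at least some $\rho_0>0$. Mark each $X_i\in U\cup V$ independently with probability $\rho_0/\tilde\rho(X_i)$. In every cell $Q$ that contains a marked point, let $X_Q$ be the one with the smallest index.

For cells $Q\subset U$ and $Q'\subset V$, set $A_{QQ'}=k(X_Q,X_{Q'})$ if both points exist, and $A_{QQ'}=0$ otherwise. The matrix $A$ is a submatrix of $\K_N$ padded with zeros, so $\|A\|_*\le\|\K_N\|_*$.

The probability that both points exist is the same for every pair of cells. It equals
\[
\pi_N=1-2(1-\rho_0h^m)^N+(1-2\rho_0h^m)^N,
\]
which has a positive limit. Given that they exist, the two points are independent and uniform in their cells. Thus $\E A=\pi_N\bar A$, where $\bar A_{QQ'}$ is the average of $k$ over $Q\times Q'$.

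Since $k$ is Lipschitz on $U\times V$, the step kernel $f_{\bar A}$ is within $Ch$ of $k$. Jensen's inequality, \eqref{step}, and Proposition \ref{prop:lower} now give
\[
\E\|\K_N\|_*\ge\pi_N\|\bar A\|_*=\pi_Nh^{-m}\|f_{\bar A}\|_*\ge cN\omega_r(N^{1/m}).
\]

(iii) Replacing one sample point changes $\K_N$ by a matrix of rank at most two and Frobenius norm at most $2\sqrt{2N}\|k\|_\infty$. It therefore changes $T_N$ by at most $4\|k\|_\infty/\sqrt N$, and Theorem \ref{aux:prob}(i) applies.

Finally, for metrics in $\mathcal G$, the bounds in (i) and (ii) match and $\E T_N\ge c\log N$. The probabilities in (iii) with $t=\E T_N/2$ are then summable, so the Borel--Cantelli lemma gives \eqref{rate}.
\end{proof}

Kre\u{\i}n space methods, like the closely related practice of flipping the signs of negative eigenvalues \cite{Chen,Loosli,Oglic}, measure the size of a predictor with the matrix $|\K_N|=(\K_N^2)^{1/2}$. The corresponding {\bf hypothesis class} is
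\[
\mathcal F_N=\Big\{\sum_{i=1}^Na_ik(\cdot,X_i)\ \Big|\ \mathbf a^\top|\K_N|\mathbf a\le1\Big\}.
\]
Its empirical Rademacher complexity is $\mathfrak R_N=\E_\sigma\sup_{f\in\mathcal F_N}\frac1N\sum_i\sigma_if(X_i)$, where the $\sigma_i$ are independent uniform signs.

\begin{corollary}[{\bf Rademacher complexity}]\label{cor:rad}
If $m\le2$ or $M$ is a round sphere, then $\mathfrak R_N\le CN^{-1/2}$ for every sample. Under the hypotheses of \eqref{rate}, almost surely for all large $N$,
\[
\mathfrak R_N\asymp\begin{cases}\sqrt{(\log N)/N},&m=3,\\ N^{-(m+3)/(4m)},&m\ge4.\end{cases}
\]
\end{corollary}

\begin{proof}
Diagonalizing $\K_N$ shows that the supremum equals $\||\K_N|^{1/2}\sigma\|/N$. By Theorem \ref{aux:prob}(ii),
\[
\sqrt{T_N/(2N)}\le\mathfrak R_N\le\sqrt{T_N/N}.
\]
In the first case, $T_N\le\gamma(k)<\infty$. In the second, we use \eqref{rate}.
\end{proof}

\begin{remark}
Suppose that $\K_N$ is repaired by adding a positive semidefinite matrix $D$ such that $\K_N+D$ is positive semidefinite. Let $P$ be the projection onto the negative eigenspaces of $\K_N$. Then
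\[
\Tr D\ge\Tr(PD)\ge-\Tr(P\K_N)=N(T_N-\varphi(0))/2.
\]
Under the hypotheses of \eqref{rate}, every such repair raises the average diagonal entry by an amount that tends to infinity. Clipping the negative eigenvalues attains the bound.
\end{remark}

\section{Examples}

\begin{example}[{\bf Rotations in three dimensions}]
The group $SO(3)$ is isometric to $\R P^3$ up to scale. It has twist $2=m-1$, so $\Gamma(\varepsilon)\asymp\log(1/\varepsilon)$ and $T_N\asymp\log N$ for uniform samples.

For the Gaussian profile, the logarithmic divergence can also be seen with characters. Let $d$ be the rotation angle. Two integrations by parts show that the coefficient of $k$ on the $l$th character is
\[
c_l=\frac2\pi\int_0^\pi\varphi(t)\sin(t/2)\sin\big((l+\tfrac12)t\big)\,dt=\frac{2(-1)^l\varphi'(\pi)}{\pi(l+\frac12)^2}+O(l^{-3}).
\]
The nuclear norm of the integral operator is $\sum_l(2l+1)|c_l|$, which diverges like the harmonic series.
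\end{example}

\begin{example}[{\bf Matrix groups, Grassmannians, and shape spaces}]
With the standard metrics, $k$ is not positively decomposable on $SO(n)$ for $n\ge3$, on $U(n)$ for $n\ge2$, or on any real or complex Grassmannian of real dimension at least three. This includes Kendall's space $\mathbb CP^{n-2}$ of planar shapes with $n\ge4$ landmarks.

Theorem \ref{thm:symmetric} covers all these spaces except $SO(4)$, $U(2)$, and the Grassmannian of planes in $\R^4$. In these three cases, $\Lambda$ is a square lattice in $\R^2$, and we take $v$ to be its first basis vector. For $U(2)$, there is one positive root, of multiplicity two and proportional to $H_1-H_2$. The other two spaces have two positive roots, proportional to $H_1\pm H_2$. Hence $r(v)\ge2$ in each case, and Proposition \ref{prop:roots} applies.
\end{example}

\begin{example}[{\bf Multidimensional scaling}]
Up to a constant factor and a finite-rank term, the operator of classical multidimensional scaling has the kernel $d^2$. Its being trace class is a standing hypothesis in much of the population theory of that method \cite{LM}.

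Take $\varphi(t)=t^2$. Proposition \ref{prop:lower} with $f=k$ shows that the hypothesis fails for generic metrics in every dimension $m\ge3$. It holds on every closed surface. Indeed, $k$ is then a uniform limit of step kernels of nuclear norm at most $\operatorname{vol}(M)\gamma(k)$, and the nuclear norm is lower semicontinuous.
\end{example}

\section{Conclusion}

We have shown that Kre\u{\i}n spaces accommodate geodesic kernels on all closed curves and surfaces and on all round spheres. From dimension three on, they fail to do so for generic metrics and for every other compact irreducible symmetric space. For generic metrics, we have found the exact orders of the cost of approximate decompositions, of the negative spectral mass of Gram matrices, and of the associated Rademacher complexity.

These results have three limitations. First, the rates are asymptotic for a fixed profile. The constants in the lower bounds contain the value of $|\varphi'|$ at the cut distance, which is exponentially small in $\lambda$ for the Gaussian kernel. Bandwidths that shrink with the sample size need a separate analysis.

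Second, when the available twist is smaller than $m-1$, as on complex projective spaces, our upper and lower rates do not match.

Finally, we do not decide decomposability for every individual metric. Among compact symmetric spaces, the undecided cases are reducible and are covered by products of spheres and Euclidean spaces.

\appendix

\section{Auxiliary results}

This appendix states the published results that the proofs rely on.

\begin{theorem}[The distance function]\label{aux:dist}
Let $M$ be a closed Riemannian manifold.
\begin{description}
\item[(i)] {\rm\cite[Section 4.5]{BBI}, \cite{IT}} If $L=d(x,y)>0$, then the one-sided derivative of $d(x,\cdot)$ at $y$ in the direction $b$ exists and equals $\min_\tau\langle\tau'(L),b\rangle$. The minimum is over the minimizing unit-speed geodesics from $x$ to $y$.
\item[(ii)] {\rm\cite[Section 3]{CMS}} Every point has a convex coordinate neighborhood on which $y\mapsto d(x,y)^2-C|y|^2$ is concave for all $x\in M$, with $C$ independent of $x$.
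\end{description}
\end{theorem}

\begin{theorem}[H\"ormander \cite{Hor}; see also {\cite[Chapter IX]{Stein}}]\label{aux:hor}
Let $S(z,z')$ be smooth and real, and let $a(z,z')$ be smooth with compact support. If $S_{zz'}$ has rank at least $n$ on the support of $a$, then the operator with kernel $ae^{iRS}$ has $L^2$ operator norm at most $CR^{-n/2}$ for $R\ge1$.
\end{theorem}

This is usually stated for an invertible $n\times n$ mixed Hessian. The version above follows by a partition of unity, after freezing the variables outside a non-vanishing $n\times n$ minor.

\begin{theorem}[Roots of symmetric spaces {\cite[Chapters V, VII, and IX]{Helgason}}]\label{aux:roots}
Let $M=G/G_o$ be a compact symmetric space, and let $\fa\subset T_oM$ be a maximal abelian subspace. Then $\Exp\fa$ is a flat, totally geodesic torus $\fa/\Lambda$. There is an orthogonal decomposition $T_oM=\fa\oplus\bigoplus_{\alpha\in\Delta}\fp_\alpha$ such that the Jacobi operator of $H\in\fa$ acts on $\fp_\alpha$ as $\alpha(H)^2$. Moreover:
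\begin{description}
\item[(i)] The tangent space of the orbit $G_o\cdot v$ at $v\in\fa$ is $\bigoplus_{\alpha(v)\ne0}\fp_\alpha$.
\item[(ii)] The tangent space of $G_o\cdot\Exp H$ at $\Exp H$, translated by $\exp(-H)$, is $\bigoplus_{\alpha(H)\notin\pi\Z}\fp_\alpha$.
\item[(iii)] For $v\in\fa\setminus\{0\}$, every element of $\R v\oplus\bigoplus_{\alpha\parallel v}\fp_\alpha$ is $G_o$-conjugate to a multiple of $v$ (rank-one reduction).
\item[(iv)] The point $\Exp H$ is conjugate to $o$ along $\Exp(tH)$ if $\alpha(H)\in\pi\Z\setminus\{0\}$ for some root $\alpha$.
\end{description}
\end{theorem}

\begin{theorem}[Probabilistic inequalities]\label{aux:prob}
The following statements hold.
\begin{description}
\item[(i)] {\rm\cite{McD}} Let $T$ be a function of $N$ independent variables that changes by at most $b$ when one of them is replaced. Then $\mathbb P(|T-\E T|\ge t)\le2\exp(-2t^2/(Nb^2))$.
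\item[(ii)] {\rm\cite{LO}} For vectors $z_i$ in a Hilbert space and independent uniform signs $\sigma_i$,
\[
\tfrac12\sum_i\|z_i\|^2\le\Big(\E\Big\|\sum_i\sigma_iz_i\Big\|\Big)^2\le\sum_i\|z_i\|^2.
\]
\end{description}
\end{theorem}

\section{Detailed proofs}

\subsection{Proofs of Lemma \ref{lem:diag} and Proposition \ref{prop:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:diag}]
The kernel is the sum of the kernels $f_\delta(d)$ over $\delta=2^{-j}t_0$, $j\ge0$, where
\[
f_\delta(t)=(f(t)-f(0))\big(\zeta(t/\delta)-\zeta(2t/\delta)\big).
\]
The function $f_\delta$ is supported in $[\delta/2,2\delta]$. By \eqref{profile}, it satisfies $|f_\delta^{(n)}|\le C_n\delta^{\eta-n}$ for all $n\ge0$.

Choose a maximal $\delta$-separated set $\{p_i\}$, and partition $M$ into sets $A_i\subset B(p_i,\delta)$. The kernel $f_\delta(d)$ vanishes on $A_i\times A_{i'}$ unless $d(p_i,p_{i'})\le4\delta$.

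Use normal coordinates on $B(p_i,10\delta)$, rescaled by $\delta$. The function $d^2$ is smooth near the diagonal and vanishes there to second order. Hence the derivatives of $d^2/\delta^2$ of each order are bounded in these coordinates, uniformly in $i$ and $\delta$. Those of $f_\delta(d)$ are therefore $O(\delta^\eta)$. By Lemma \ref{lem:gamma}(iii), the restriction to each block $A_i\times A_{i'}$ has factorization norm at most $C\delta^\eta$.

By volume comparison, each row and each column contains a bounded number of nonzero blocks. A greedy coloring splits these blocks into a bounded number of families, in each of which no two blocks share a row or a column. Lemma \ref{lem:gamma}(ii) gives $\gamma(f_\delta(d))\le C\delta^\eta$, and these bounds are summable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Write
\[
\varphi(t)=(\varphi(t)-\varphi(0))\zeta(t/t_0)+F(t^2).
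\]
The function $F$ is smooth, since it is constant near zero. The first term defines a kernel of finite factorization norm by Lemma \ref{lem:diag}, and we include it in $k_R$ unchanged.

By a finite partition of unity in $y$, it remains to approximate $f_x(y)=\chi(y)F(d(x,y)^2)$. Here $\chi$ has compact support in a chart as in Theorem \ref{aux:dist}(ii), which we identify with $(0,1)^m$. We extend $f_x$ periodically. Its approximations will be restricted to the chart and set to zero elsewhere. All estimates below are uniform in $x$.

\medskip\noindent{\bf Step 1: Decay of the Fourier coefficients.}
The function $d(x,\cdot)^2$ is Lipschitz, and it is concave up to a fixed quadratic term. Its distributional Hessian is therefore a measure of bounded mass near the support of $\chi$. After mollifying $d(x,\cdot)^2$, the chain rule gives a uniform $L^1$ bound on the second derivatives of the resulting approximations of $f_x$.

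It follows that the second difference $f_x(\cdot+h)-2f_x+f_x(\cdot-h)$ has $L^1$ norm at most $C|h|^2$. Its uniform norm is at most $C|h|$, since $f_x$ is Lipschitz. Its squared $L^2$ norm is thus at most $C|h|^3$, and Parseval's identity gives
\[
\sum_{n\in\Z^m}\sin^4(\pi n\cdot h)\,|\hat f_x(n)|^2\le C|h|^3.
\]
Average over $h=te_i$ with $0\le t\le1/R$, and sum over the coordinate directions $e_i$. This yields
\begin{equation}\label{tail}
\sum_{|n|\ge R}|\hat f_x(n)|^2\le CR^{-3},\qquad R\ge1.
\end{equation}

\medskip\noindent{\bf Step 2: Truncation.}
Approximate $f_x(y)$ by $\sum_n\zeta(|n|/R)\hat f_x(n)e^{2\pi in\cdot y}$. This is the convolution of $f_x$ with a Schwartz function of integral one, rescaled to width $1/R$. The uniform error is therefore at most $C/R$. The $L^2$ error is at most $CR^{-3/2}$ by \eqref{tail}.

The term $n=0$ has bounded factorization norm. The sum over $2^j\le|n|<2^{j+1}$ is the inner product of a vector depending on $x$, of norm at most $C2^{-3j/2}$, with a vector depending on $y$, of norm at most $C2^{jm/2}$. Its factorization norm is thus at most $C2^{j(m-3)/2}$. Summing over $2^j\le2R$ gives $C\omega_{m-1}(R)$.

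If $m\le2$, these bounds are summable over all $j$. The full Fourier series then converges uniformly to $f_x$, and $\gamma(k)<\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\begin{proof}
Let $\ell$ be a defining map of the stratum near $(p,q)$, with values in $\R^\kappa$. Choose nonzero, nonnegative, smooth radial functions $\beta_1,\beta_2$ on $\R^\kappa$, supported in $\{1\le|s|\le2\}$ and $\{|t|\le1/2\}$, respectively. Set
\[
\psi(u)=\iint\beta_1(s)\beta_2(t)e^{i(s+t)\cdot u}\,ds\,dt=\int(\beta_1*\beta_2)(\theta)e^{i\theta\cdot u}\,d\theta.
\]
This is a real radial Schwartz function with $\int\psi=0$. Away from the origin, the Fourier transform of $|u|$ is a negative multiple of $|\theta|^{-\kappa-1}$. Consequently,
\begin{equation}\label{moment}
\int|u|\psi(u)\,du\ne0.
\end{equation}

Let $\chi\ge0$ be a smooth cutoff with $\chi(p,q)>0$ and small support inside $U\times V$. By \eqref{border} and compactness, we may assume the following on its support, for all $1/2\le|\theta|\le5/2$. The matrix in \eqref{border} has rank at least $2\kappa+r$, and $|\theta\cdot\ell_x|$ and $|\theta\cdot\ell_y|$ are bounded above and away from zero.

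Since $\ell_y$ is surjective, we may also assume that there are coordinates $(\sigma,u)$ near the support of $\chi$, with $u=\ell(x,y)$ and $\sigma=(x,y')$. Here $y'$ consists of $m-\kappa$ coordinates of $y$. Our test kernels are
\[
w_R(x,y)=\chi(x,y)\,\psi(R\ell(x,y)),\qquad R\in\{1,2,4,\dots\},
\]
and $W_R$ denotes the corresponding operator on $L^2(\R^m)$. Integrating in the coordinates $(\sigma,u)$ gives
\begin{equation}\label{L1}
\|w_R\|_{L^1}\le CR^{-\kappa}.
\end{equation}

\medskip\noindent{\bf Step 1: The operator norm at one frequency.}
Regard $(s+t)\cdot\ell(x,y)$ as a phase in the variables $z=(x,s)$ and $z'=(y,t)$. Its mixed Hessian is the matrix in \eqref{border}, with $\theta=s+t$. By Theorem \ref{aux:hor}, the operator with kernel
\[
\chi(x,y)\beta_1(s)\beta_2(t)e^{iR(s+t)\cdot\ell(x,y)}
\]
has norm at most $CR^{-\kappa-r/2}$. Test it on functions that are constant in $s$ and in $t$ over the supports of $\beta_1$ and $\beta_2$ and vanish outside them. This gives $\|W_R\|\le CR^{-\kappa-r/2}$.

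\medskip\noindent{\bf Step 2: Summation over frequencies.}
The Fourier transform $\hat w_R(\xi,\xi')$ is an average over $\theta$ of oscillatory integrals with amplitude $\chi$ and phase $R\theta\cdot\ell(x,y)-x\cdot\xi-y\cdot\xi'$. Fix a sufficiently large constant $C_0$. Unless both $|\xi|$ and $|\xi'|$ lie in $[R/C_0,C_0R]$, the gradient of this phase has norm at least $c(R+|\xi|+|\xi'|)$. Its higher derivatives are $O(R)$. For those frequencies, integration by parts gives
\[
|\hat w_R(\xi,\xi')|\le C_n(R+|\xi|+|\xi'|)^{-n}\qquad\text{for every }n.
\]
Let $\Pi_R$ be the Fourier projection onto the annulus $R/C_0\le|\xi|\le C_0R$. The operator $W_R-\Pi_RW_R\Pi_R$ then has Hilbert--Schmidt norm $O(R^{-n})$ for every $n$.

The dyadic values of $R$ split into a bounded number of families, in each of which the annuli are disjoint. Within a family, the operators $\Pi_RW_R\Pi_R$ act on mutually orthogonal subspaces. Together with Step 1, this shows that
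\begin{equation}\label{sum}
\Big\|\sum_{R\in\mathcal D}R^{\kappa+r/2}W_R\Big\|\le C
\end{equation}
for every finite set $\mathcal D$ of powers of two, with $C$ independent of $\mathcal D$.

\medskip\noindent{\bf Step 3: The pairing with $k$.}
We claim that
\begin{equation}\label{pairing}
R^{\kappa+1}\iint k\,w_R\,dx\,dy\longrightarrow b\ne0\qquad\text{as }R\to\infty.
\end{equation}
Let $a(\sigma,u)\ge0$ be the product of $\chi$ and the Jacobian of the coordinate change. The function $ak$ is Lipschitz and has compact support. Since $\int\psi=0$, the left-hand side of \eqref{pairing} equals
\[
\iint R\big[(ak)(\sigma,u/R)-(ak)(\sigma,0)\big]\psi(u)\,du\,d\sigma.
\]
Varying $u$ leaves $x$ fixed. By Theorem \ref{aux:dist}(i), the one-sided derivative of $d$ at $(\sigma,0)$ in the direction $u$ is
\[
h_\sigma(u)=\min_\tau\big\langle\tau'(L),(\partial y/\partial u)\,u\big\rangle,
\]
where $\tau$ ranges over the minimizing geodesics of the pair $(\sigma,0)\in\Sigma$ and $L$ is their length. This function is positively homogeneous. Let $\bar h_\sigma$ be its average over the unit sphere of $\R^\kappa$.

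We apply dominated convergence. The term coming from the derivative of $a$ is linear in $u$, so it integrates to zero against the radial function $\psi$. The limit in \eqref{pairing} therefore exists and equals
\[
b=\Big(\int|u|\psi(u)\,du\Big)\int a(\sigma,0)\,\varphi'(d(\sigma,0))\,\bar h_\sigma\,d\sigma.
\]
In view of \eqref{moment} and the constant sign of $\varphi'$, it suffices to show that $\bar h_\sigma<0$ for almost every $\sigma$.

As a minimum of linear functions, $h_\sigma$ satisfies $h_\sigma(u)+h_\sigma(-u)\le0$. By Rademacher's theorem, $d(\cdot,0)$ is differentiable at almost every $\sigma$. At such a point, the minimum of the functionals $\langle\tau'(L),\cdot\rangle$ is linear on $\ker\ell_y$, so they all agree on that subspace.

At least two of these functionals are distinct, because $\Sigma$ is a cut stratum and a geodesic is determined by its final velocity. They must then differ on the range of $\partial y/\partial u$, which is a complement of $\ker\ell_y$. Hence $h_\sigma(u)+h_\sigma(-u)<0$ for some $u$, and $\bar h_\sigma<0$ by continuity. This proves \eqref{pairing}.

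\medskip\noindent{\bf Step 4: Conclusion.}
After changing the sign of all the $w_R$ if necessary, we may assume that $b>0$. Let $\sup|k-f|\le\varepsilon$. By \eqref{pairing} and \eqref{L1}, there are $R_0$ and $c_1>0$, independent of $f$ and $\varepsilon$, such that
\[
\iint f\,w_R\ge\tfrac b2R^{-\kappa-1}-C\varepsilon R^{-\kappa}\ge\tfrac b4R^{-\kappa-1}\qquad\text{whenever }R_0\le R\le c_1/\varepsilon.
\]
Let $\mathcal D$ be the set of powers of two in this range. The duality between the nuclear and operator norms, together with \eqref{sum}, gives
\[
C\|f\|_*\ge\sum_{R\in\mathcal D}R^{\kappa+r/2}\iint f\,w_R\ge\frac b4\sum_{R\in\mathcal D}R^{r/2-1}\ge c\,\omega_r(1/\varepsilon)
\]
for all sufficiently small $\varepsilon$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:generic}}\label{app:generic}

\begin{proof}
{\bf Step 1: Openness.}
Let $(p,q)$ be a regular cut pair of twist $m-1$. By the implicit function theorem, its two geodesics continue to nearby metrics and endpoints. Their lengths $d_1,d_2$ depend continuously on the metric, as $C^2$ functions of the endpoints. Limits of minimizing geodesics are minimizing, so for nearby metrics and endpoints every minimizer is one of these two.

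Since $d_1-d_2$ has nonzero differential, it still has a zero near $(p,q)$ after a small change of the metric. This zero is a regular cut pair, and the matrix in \eqref{border} remains invertible there. Hence $\mathcal G$ is open.

\medskip\noindent{\bf Step 2: Creating a regular cut pair.}
Let $g$ be any metric. Fix $p$, and let $q$ be a point at maximal distance $L$ from $p$. If there were only one minimizing geodesic $\tau$ from $p$ to $q$, then $d(p,\cdot)$ would increase in the direction $\tau'(L)$ by Theorem \ref{aux:dist}(i). So there are two distinct minimizers $\tau_1,\tau_2$. They meet only at their endpoints.

Let $f\ge0$ be a smooth function that vanishes on $\tau_1\cup\tau_2$, and consider the metric $(1+\delta f)g$ with $\delta>0$. No curve becomes shorter, and the $\tau_i$ keep their speed, so they remain minimizing. Since $df=0$ along $\tau_i$, parallel transport along $\tau_i$ is unchanged. The second variation of the energy shows that the index form $I$ of $\tau_i$ becomes
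\begin{equation}\label{index}
I(J)+\frac\delta2\int_0^L\operatorname{Hess}f(J,J)\,dt,
\end{equation}
and $\operatorname{Hess}f$ is positive semidefinite along $\tau_i$.

Choose $f$ with zero set exactly $\tau_1\cup\tau_2$, and with a Hessian that is positive definite in the normal directions on some interior interval of each $\tau_i$. To obtain it, start from any nonnegative smooth function with that zero set. Then add cutoff multiples of the squared distance to $\tau_i$, supported near an interior point of $\tau_i$.

Any minimizer for the new metric is a minimizer for $g$ that lies in the zero set of $f$. So it is $\tau_1$ or $\tau_2$. Suppose that \eqref{index} vanishes on a normal field $J$ with $J(0)=J(L)=0$. Since $I\ge0$, both terms vanish. Then $J$ is a Jacobi field of $g$ that vanishes on an interval, so $J=0$. The new index forms are therefore positive definite, and $(p,q)$ is a regular cut pair for every $\delta>0$.

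\medskip\noindent{\bf Step 3: Making the twist maximal.}
By Step 2, we may assume that $(p,q)$ is a regular cut pair for $g$. Fix $0<t_1<t_2<L$ and a smooth function $\varrho$ that is positive on $(t_1,t_2)$ and zero elsewhere. In Fermi coordinates $(t,n)$ along $\tau_1$, let $f=\varrho(t)|n|^2$. Cut $f$ off in $n$ so that it vanishes in a neighborhood of $\tau_2$.

By the argument in Step 2, $(p,q)$ is a regular cut pair for $g_\delta=(1+\delta f)g$ for every $\delta\ge0$, with the same two geodesics. The function $d_2$ near $(p,q)$ and the hyperplanes $\ker\ell_x$ and $\ker\ell_y$ at $(p,q)$ do not depend on $\delta$.

In a parallel normal frame along $\tau_1$, the index form and the Jacobi equation are
\[
I_\delta(J)=I_0(J)+\delta\int_0^L\varrho|J|^2\,dt,\qquad J''+(\mathcal R(t)-\delta\varrho(t))J=0,
\]
where $\mathcal R$ is the Jacobi operator of $g$. The solutions depend analytically on $\delta$, and the endpoints are never conjugate. By \eqref{mixed}, the form
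\[
B(\delta)=\big((d_1)_{xy}-(d_2)_{xy}\big)\big|_{\ker\ell_x\times\ker\ell_y}
\]
is real-analytic in $\delta\in[0,\infty)$.

We claim that $(d_1)_{xy}\to0$ as $\delta\to\infty$. Let $J_\delta$ be the Jacobi field with $J_\delta(0)=0$ and a fixed normal value at $L$. It minimizes $I_\delta$ among normal fields with these boundary values. Comparison with a fixed field that vanishes on $[0,t_2]$ gives $I_\delta(J_\delta)\le C$.

The form $I_0$ is coercive on $H^1_0$. It follows that $J_\delta$ is bounded in $H^1$ and that $\delta\int\varrho|J_\delta|^2\le C$. The fields $J_\delta$ are thus equicontinuous, and every uniform limit as $\delta\to\infty$ vanishes on $[t_1,t_2]$. In particular, $J_\delta(t_1)\to0$. On $[0,t_1]$, the Jacobi equation does not involve $\delta$, and $t_1$ is not conjugate to $0$. Hence $J_\delta'(0)\to0$, and the claim follows from \eqref{mixed}.

Consequently, $B(\delta)$ converges to the restriction of $-(d_2)_{xy}$. By \eqref{mixed}, the left and right kernels of $(d_2)_{xy}$ are spanned by $\tau_2'(0)$ and $\tau_2'(L)$. At each endpoint, $\tau_1'$ and $\tau_2'$ are distinct unit vectors, so $\langle\tau_1'-\tau_2',\tau_2'\rangle\ne0$. These kernels are therefore transversal to $\ker\ell_x$ and $\ker\ell_y$, and the limit of $B(\delta)$ is nondegenerate.

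The analytic function $\det B(\delta)$ is thus not identically zero, so it is nonzero for arbitrarily small $\delta>0$. For those values, $g_\delta\in\mathcal G$. This proves that $\mathcal G$ is dense.
\end{proof}

\end{document}
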